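# Approximate Sparse Factor Analysis of Large Question Banks in Polynomial Time from $O(\log K)$ Responses per Question

Claude

*Autonomous unpublished manuscript*

## Abstract

The sparse factor analysis (SPARFA) model of Lan, Waters, Studer, and Baraniuk explains the binary responses of $N$ learners to $Q$ questions by $K$ latent concepts, few of which enter any one question. We show that this sparsity can be exploited in polynomial time with no incoherence or randomness assumption on the factors.

Suppose that each question is answered by $\mathrm{poly}(B/\varepsilon)\log K$ uniformly random learners and that $Q\ge \mathrm{poly}(B/\varepsilon)(NK^2+K^{O(1)})$. For every binary gradebook, our algorithm returns a sparse non-negative factorization with $K\,\mathrm{poly}(B/\varepsilon)$ concepts. With probability at least $1-\varepsilon$, its average logistic loss over all entries is within $\varepsilon$ of the best $K$-concept model with normalized concepts and coefficients of $\ell_1$-norm at most $B$ per question. Order $\log K$ responses per question are necessary, and low rank alone requires order $K$. For fixed $K$ and large $N$, a lower bound for low-degree tests matches the term $NK^2$ up to a factor $\log^2K$.

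If the model holds and satisfies separability and stability conditions, then $O(\log^2K)$ responses per question and $N\,\mathrm{poly}(K)$ questions suffice to recover every true concept to fixed accuracy, together with the exact concept sets of almost all questions.

## 1. Introduction

A personalized learning system needs a large bank of questions, and each question must be calibrated before it is useful. Calibration is paid for in learner responses. If its cost grows in proportion to the number of concepts, then a fine-grained description of a subject is unaffordable.

### 1.1 What Sparsity Promises

Lan et al. (2014) model the probabilities of correct responses by $\Phi(WC+\mu\mathbf 1^T)$. Here $C$ holds the learners' knowledge of $K$ concepts, $\mu$ holds the question difficulties, and the question–concept matrix $W$ is sparse and non-negative. They propose this structure as a remedy for highly incomplete gradebooks.

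If $C$ were known, calibrating a question would be a sparse regression problem, for which order $\log K$ responses suffice. When $C$ is unknown, sparsity still helps statistically (Soni et al., 2016), but the guarantee applies to the global solution of a non-convex problem. The SPARFA-M algorithm of Lan et al. is guaranteed, from an arbitrary start, only to reach a critical point. Low-rank methods are efficient, but need order $K$ responses per question. We ask whether an efficient algorithm that does not know the concepts can attain the logarithmic cost.

### 1.2 Sparse Factor Analysis from Few Responses

We prove that it can, once the question bank is large. Our main result, Theorem 2, applies to an arbitrary gradebook and competes with every sparse model at once. The concepts may be correlated or linearly dependent, and the supports of $W$ may be adversarial. The running time is polynomial jointly in the dimensions, the $\ell_1$ bound, and the inverse accuracy. In exchange, the output uses more concepts, and more concepts per question, than the model it competes with.

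The method imitates nearest-neighbor collaborative filtering. Let $r_i$ be the part of question $i$ that is not yet explained. If many residuals correlate with the same unknown concept, then many correlate with each other, and

$$\frac1Q\sum_{i'}\langle r_i,r_{i'}\rangle^{t-1}r_{i'},\qquad t=O(\log K),$$

is a useful direction in which to update question $i$. The weights cannot be estimated one at a time, because two questions typically have no learner in common. The whole sum, however, is a contraction of a moment tensor, which can be estimated in compressed form. Our key lemma extracts a useful direction from this tensor using $O(t)$ responses to the question, at fixed accuracy. It needs no tensor decomposition, and hence no identifiability assumption.

Section 2 describes the model. Section 3 develops SPARFA-D, which estimates the gradebook well enough to pass any $K$ linear tests. Section 4 develops SPARFA-G, which turns this estimate into a sparse factorization. Section 5 recovers the true concepts under further assumptions, and Section 6 gives lower bounds. Sections 7 and 8 discuss related work and open problems. The proofs are in four appendices. The results are theoretical: the polynomials have large degree, and we report no experiments.

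## 2. Statistical Model for Sparsely Observed Gradebooks

### 2.1 Model for the Observed Responses

Let $P\in[0,1]^{Q\times N}$ be an arbitrary matrix with rows $p_i$. For each question $i$ we observe $m$ pairs $(j,y)$, where $j$ is uniform on $\{1,\dots,N\}$ and $y\sim\mathrm{Ber}(P_{ij})$. All pairs are independent. Two cases are of interest.

- *Agnostic case.* $P=Y$ is any binary gradebook, and we see $m$ random entries of each row. Entries sampled without replacement can simulate this scheme.
- *Well-specified case.* $P=\Phi(WC+\mu\mathbf 1^T)$, where $\Phi$ is the inverse logit or probit link, applied entrywise.

In the second case, a learner drawn twice for the same question answers twice independently. Appendix A.5 shows that our upper bounds also hold with a single response per cell when $N\ge m$.

For $a,b\in\mathbb R^N$, write $\langle a,b\rangle_N=a^Tb/N$ and $\|a\|_N^2=\langle a,a\rangle_N$. Inner products and vector norms without a subscript are Euclidean. The letter $c$ denotes a sufficiently large absolute constant, which may differ between statements. Running times count real arithmetic operations. We treat eigendecomposition, convex quadratic programming, Gaussian sampling, and evaluation of the link, its inverse, and its integral as polynomial-time primitives.

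### 2.2 Sparse Models and Their Loss

For $K\ge2$ and $B\ge1$, let $\mathcal S(K,B)$ be the set of matrices $Z=WC+\mu\mathbf 1^T$ with the following properties, where $w_i$ and $c_k$ denote the rows of $W$ and $C$.

- **(A1)** *Normalized concepts:* $C$ has $K$ rows, and $\|c_k\|_N\le1$ for all $k$.
- **(A2)** *Sparsity:* $\|w_i\|_1+|\mu_i|\le B$ for all $i$.
- **(A3)** *Non-negativity:* $W\ge0$.

As in SPARFA-M, sparsity is measured by the $\ell_1$-norm. Put $\Psi(z)=\int_{-\infty}^z\Phi$, and define the loss of $z\in\mathbb R^N$ on question $i$ by

$$L_i(z)=\frac1N\sum_{j=1}^N\big(\Psi(z_j)-P_{ij}z_j\big).$$

This sum runs over all learners, observed or not. For the logit link, it is the negative log-likelihood. For the probit link, it is a convex surrogate. In both cases $\Psi(0)<1$, and $\Psi(z)\ge\max(z,0)$ gives $L_i\ge0$. Since $\Phi$ is increasing and $1$-Lipschitz,

$$p_i=\Phi(z^*)\quad\Longrightarrow\quad L_i(z)-L_i(z^*)\ge\tfrac12\|\Phi(z)-p_i\|_N^2. \tag{1}$$

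## 3. SPARFA-D: Denoising Against Unknown Concepts

### 3.1 Problem Formulation

An arbitrary $P$ cannot be estimated entrywise from a few responses per question. We ask instead for an estimate whose error is nearly orthogonal to any $K$ concepts that might later be proposed.

**Definition.** A family $\Delta_1,\dots,\Delta_Q$ in an inner product space is *$(K,\tau,\delta)$-small* if, for all $u_1,\dots,u_K$ in the unit ball, at most $\delta Q$ indices $i$ satisfy $\max_k|\langle\Delta_i,u_k\rangle|>\tau$.

For the rows of a gradebook we use $\langle\cdot,\cdot\rangle_N$. When two small families are added, their parameters $\tau$ and $\delta$ add.

A *probe* of a vector $x$ is a random vector with mean $x$ and covariance $\preceq I$. Let $x_i=p_i/\sqrt N$, and let $e_j$ be the $j$th standard basis vector. Each response $(j,y)$ to question $i$ gives a probe $g=\sqrt N\,y\,e_j$ of $x_i$.

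### 3.2 The SPARFA-D Algorithm

Given $K$ and $\tau,\delta\in(0,\frac12]$, let $t$ be the smallest even integer with $\tau^{-t}\ge K/\delta$. Set

$$\sigma=\tau^4,\qquad n=\lceil e^{18}\sigma^{-2}\tau^{-1}\rceil,\qquad J=\lceil2\tau^{-1}\log(1/\delta)\rceil. \tag{2}$$

No probe is used twice.

**Step 1: Reduce the dimension.** Use two responses per question to compute the orthogonal projector $\Pi$ of Lemma 7. Identify its range with $\mathbb R^d$, and set $\hat x_i=0$ for all $i$.

**Step 2: Perform $nJ$ rounds.** At the start of a round, the residuals are $r_i=(\Pi x_i-\hat x_i)/3$. They have probes $h=(\Pi g-\hat x_i)/3$.

(a) Use Lemma 8, with $\omega=\sigma^{2t}/8$, to compute an estimate $T$ of $M=Q^{-1}\sum_ir_i^{\otimes t}$. If that procedure draws any question twice, stop and return zero.

(b) For each question $i$, choose $l$ uniformly from $\{1,\dots,t\}$. For each $a\ne l$, take an average $\bar h_a$ of $n$ probes of $r_i$ and an independent $\gamma_a\sim\mathcal N(0,I)$. Put

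$$y_a=\bar h_a+n^{-1/2}\gamma_a,\qquad y_a'=\bar h_a+\sigma\gamma_a,$$

$$v=T(y_1',\dots,y_{l-1}',\;\cdot\;,y_{l+1},\dots,y_t). \tag{3}$$

Let $\hat v=v/\|v\|$, or $\hat v=0$ if $v=0$.

(c) With another average $\bar h$ of $n$ probes of $r_i$, replace $\hat x_i$ by the projection of $\hat x_i+3\langle\hat v,\bar h\rangle\hat v$ onto the unit ball.

**Step 3: Average.** Return $\hat p_i=\sqrt N\,\bar x_i$, where $\bar x_i$ is the average of the values of $\hat x_i$ at the starts of the rounds.

### 3.3 Analysis of SPARFA-D

**Theorem 1 (Denoising an arbitrary gradebook).** *Let $P\in[0,1]^{Q\times N}$, $K\ge2$, and $\tau,\delta\in(0,\frac12]$. Suppose that*

$$m\ge\tau^{-c}\log(K/\delta)\log(1/\delta),\qquad Q\ge(\tau\delta)^{-c}(NK^2+K^c).$$

*Then SPARFA-D, run with parameters $(K,\tau/11,\delta/4)$, takes time polynomial in $Q$ and $N$ and returns rows with $\|\hat p_i\|_N\le1$. With probability at least $1-\delta$, the matrix $P-\hat P$ is $(K,\tau,\delta)$-small.*

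The proof is in Appendix A. The conclusion is uniform over the $K$ test vectors, so they may depend on the data.

### 3.4 Related Work on Moment Methods

The compressed estimation of high-order moments in Lemma 8 is due to Liu and Li (2022) and was generalized by Diakonikolas and Kane (2024). See Diakonikolas et al. (2026) for a recent application to sums of ReLUs. We include a proof because our tensor has $Q$ components, so we must use a trace bound in place of a bound on their number.

The potential argument is of the kind used for weak regularity (Frieze and Kannan, 1999; Trevisan et al., 2009). Step 1 draws on the use of Grothendieck's inequality for sparse graphs by Guédon and Vershynin (2016) and Le et al. (2017). The main new ingredient is the analysis of the contraction (3) in Lemma 10.

## 4. SPARFA-G: Greedy Sparse Factor Analysis

### 4.1 Problem Formulation

Let $\hat L_i$ be the loss $L_i$ with $\hat p_i$ in place of $p_i$. Then

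$$L_i(z)-\hat L_i(z)=\langle\hat p_i-p_i,z\rangle_N. \tag{4}$$

If $P-\hat P$ is small, the two losses therefore nearly agree, on most questions, for every sparse model. It remains to fit a sparse model to the fully known matrix $\hat P$.

### 4.2 The SPARFA-G Algorithm

Given $K,B,\varepsilon,\delta$, set

$$\alpha=\frac{\varepsilon}{3B},\qquad\theta=\frac1{\lceil8/\alpha^2\rceil},\qquad\kappa=\frac{\delta\alpha^2}{32(K+1)},\qquad K'=\Big\lceil\frac2{\theta^2\kappa}\Big\rceil.$$

Obtain $\hat P$ from Theorem 1 with parameters $(K'+K+1,\ \varepsilon\theta/6,\ \delta/2)$. Start with no concepts, and maintain

$$\hat z_i=\sum_k\hat W_{ik}\hat c_k,\qquad f_i=\hat p_i-\Phi(\hat z_i),\qquad F_i=\hat L_i(\hat z_i)+\theta\|\hat w_i\|_1.$$

Call question $i$ *open* if $F_i>0$. Apply the following moves until neither is possible.

- *Prune.* If $i$ is open, $\hat W_{ik}=\theta$, and $\langle f_i,\hat c_k\rangle_N\le0$, set $\hat W_{ik}=0$.
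- *Grow.* Suppose that, for some question $a$, at least $\kappa Q$ open questions $i$ satisfy $\langle f_i,f_a\rangle_N\ge4\theta$. Add the concept $f_a/2$, with weight $\theta$ on those questions and weight zero elsewhere.

### 4.3 Analysis of SPARFA-G

**Theorem 2 (Competing with every sparse model).** *Let $P\in[0,1]^{Q\times N}$ be arbitrary, and let $\varepsilon,\delta\in(0,\frac12]$. Suppose that*

$$m\ge(B/\varepsilon)^c\log(K/\delta)\log(1/\delta),\qquad Q\ge\Big(\frac B{\varepsilon\delta}\Big)^c(NK^2+K^c).$$

*Then SPARFA-G takes time polynomial in $Q$ and $N$. It returns $O(K(B/\varepsilon)^6/\delta)$ concepts with $\|\hat c_k\|_N\le1$, and a matrix $\hat W\ge0$ with $O((B/\varepsilon)^4)$ non-zero entries per row. With probability at least $1-\delta$, for every $Z\in\mathcal S(K,B)$,*

$$L_i(\hat z_i)\le L_i(z_i)+\varepsilon\qquad\text{for all but at most }\delta Q\text{ questions }i.$$

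**Corollary 3 (Average loss).** *Let $\varepsilon\in(0,\frac12]$, $m\ge(B/\varepsilon)^c\log K$, and $Q\ge(B/\varepsilon)^c(NK^2+K^c)$. In polynomial time one can compute a factorization $\hat Z=\hat W\hat C$ with $\hat W\ge0$, at most $K(B/\varepsilon)^c$ concepts, and $O((B/\varepsilon)^4)$ concepts per question, such that with probability at least $1-\varepsilon$,*

$$\frac1Q\sum_iL_i(\hat z_i)\le\min_{Z\in\mathcal S(K,B)}\frac1Q\sum_iL_i(z_i)+\varepsilon.$$

*If $P=\Phi(Z)$ for some $Z\in\mathcal S(K,B)$, then on the same event $\|\Phi(\hat Z)-P\|_F^2\le2\varepsilon QN$.*

Both statements are proved in Appendix B.

### 4.4 Related Work on Worst-Case Dictionary Learning

The idea of using a residual as the next concept is due to Bhaskara and Tai (2019). They obtain a guarantee with extra atoms and extra sparsity for fully observed data under squared loss, and SPARFA-G adapts their greedy scheme.

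Hazan and Ma (2016) learn arbitrary dictionaries improperly. Their code length scales as $K^{1/p}$ up to logarithmic factors, and the exponent of their running time grows with $p$. Their encoder reads the whole signal. In contrast, Corollary 3 observes only $O(\log K)$ bits per question when $B$ and $\varepsilon$ are fixed.

## 5. Concept Recovery: Post-Processing to Identify the True Factors

The concepts returned by SPARFA-G need not be the true ones, since (A1)–(A3) do not determine them. We now give conditions under which they can be recovered.

### 5.1 Identifiability Assumptions

Let $P=\Phi(WC+\mu\mathbf 1^T)$ satisfy (A1)–(A3). Fix location and scale by requiring $\langle c_k,\mathbf 1\rangle_N=0$ and $\|c_k\|_N=1$. Assume the following for a known $\nu\in(0,\frac12]$.

- **(A4)** *Non-degeneracy:* $\nu\le P_{ij}\le1-\nu$, and every non-zero $W_{ik}$ is at least $\nu$.
- **(A5)** *Separability:* Each concept is the only concept in at least $\nu Q/K$ questions. We are not told which questions these are.
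- **(A6)** *Stability:* $\|C^T(\lambda-w_i)\|_N\ge\nu\|\lambda-w_i\|_\infty$ for every question $i$ and every $\lambda\ge0$.

Assumption (A6) says that the weights would be stably determined if the concepts were known. It holds, for example, if the correlation matrix $CC^T/N$ has smallest eigenvalue at least $\nu^2$.

### 5.2 Recovering the Concepts and the Question–Concept Graph

Non-negativity now does essential work. From a question with several concepts, one can subtract a multiple of a differently oriented question and remain in the cone generated by the bank. For a single-concept question, this is impossible. We use a robust form of this test, in the spirit of the separable matrix factorization algorithm of Arora et al. (2012).

**Theorem 4 (Recovery of the true factors).** *Assume (A1)–(A6) and the normalization above. Let $\varepsilon\in(0,\frac12]$ and $0<\delta\le\nu/(3K)$, and suppose that*

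$$m\ge\Big(\frac B{\nu\varepsilon}\Big)^c\log^2(1/\delta),\qquad Q\ge N\Big(\frac B{\varepsilon\delta}\Big)^c.$$

*There is a polynomial-time algorithm that, with probability at least $1-\delta$, returns exactly $K$ concepts, which after relabeling satisfy $\|\hat c_k-c_k\|_N\le\varepsilon$ for every $k$. On the same event, all but at most $\delta Q$ questions satisfy*

$$\operatorname{supp}(\hat w_i)=\operatorname{supp}(w_i),\qquad\|\hat w_i-w_i\|_\infty\le\varepsilon,\qquad|\hat\mu_i-\mu_i|\le\varepsilon.$$

For fixed $B,\nu,\varepsilon$, the choice $\delta=\nu/(3K)$ uses $O(\log^2K)$ responses per question. The algorithm and proof are in Appendix C.

## 6. Lower Bounds

Put $\beta=\Phi(1)-\frac12$. The proofs for this section are in Appendix D.

### 6.1 Information-Theoretic Limits

**Theorem 5.** *For every estimator $\hat P$, the worst-case value of $\mathbb E\|\hat P-\Phi(Z)\|_F^2/(QN)$ in the well-specified case is at least:*

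1. *$\beta^2(1-m/\log_2K)$ over $\mathcal S(K,1)$, even if $C$ is known, when $\log_2K$ is an integer dividing $N$;*
2. *$\beta^2(1-Qm/(NK))$ over $\mathcal S(K,1)$, even if $W$ is known, when $K$ divides $Q$;*
3. *$\beta^2(1-m/K)$ over models with $|Z_{ij}|\le1$ that are required to satisfy only (A1) and (A3), when $K$ divides $N$.*

Thus the dependence of $m$ on $K$ in Corollary 3 is optimal, and sparsity is responsible for an exponential saving. A large bank is also unavoidable: with $m=O(\log K)$, any method needs $Q=\Omega(NK/\log K)$.

### 6.2 A Computational Limit on the Number of Questions

Fix $m$ and an even $K$. Under $\mathbb P_1$, the concepts are $\pm u_1,\dots,\pm u_{K/2}$, where the $u_k$ are independent and uniform on $\{\pm1\}^N$. Each question independently involves one uniformly chosen concept, with weight $1$ and $\mu_i=0$. Under $\mathbb P_0$, all responses are fair coin flips.

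A statistic has *degree at most $D$* if it is a sum of functions, each depending on the data of at most $D$ questions. This includes all polynomials of degree $D$ in the observed gradebook.

**Theorem 6.** *Let $N\to\infty$ with $Q\le NK^2/(128m^2)$ and $D=o(N)$. There is a constant $A_K$ such that, for all large $N$, every statistic $f$ of degree at most $D$ satisfies*

$$|\mathbb E_1f|\le A_K(\mathbb E_0f^2)^{1/2}.$$

To relate this to estimation, suppose that an estimate $\hat P\in[0,1]^{Q\times N}$ has mean squared error at most $\beta^2/4$ with probability at least $\frac12$ under $\mathbb P_1$. Average $(y-\frac12)(\hat P_{ij}-\frac12)$ over one held-out response per question. The conditional mean is at least $\beta^2/2$ when the estimate succeeds, and it is zero under $\mathbb P_0$. As $Q\to\infty$, thresholding gives an event whose indicator violates the inequality of Theorem 6.

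In the low-degree framework (Kunisky et al., 2019), this is evidence that the term $NK^2$ cannot be improved by more than a factor $O(\log^2K)$ when $m=O(\log K)$. It is not a lower bound against all polynomial-time algorithms.

## 7. Related Work on Learning from Incomplete Responses

Soni et al. (2016) bound the error of complexity-penalized maximum likelihood for sparse factor models, including binary observations. Sambasivan and Haupt (2018) give minimax lower bounds. The upper bounds need fewer questions than ours and depend much better on the accuracy, but they do not come with an efficient algorithm.

Efficient methods for binary low-rank models include those of Davenport et al. (2014) and Huang and Gu (2026). Any guarantee based on rank and boundedness alone is subject to part 3 of Theorem 5. One-sided matrix completion (Cao et al., 2023; Zhang et al., 2026) estimates the second-moment matrix of the rows from very few entries per row. This corresponds to our Step 1 and does not estimate the individual rows.

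Nguyen et al. (2018) learn dictionaries from incomplete samples in polynomial time, assuming an incoherent dictionary and random coefficients. Theorem 2 needs neither assumption. Kong et al. (2020a,b) learn mixtures of $K$ regressions from small batches, which is analogous to having one concept per question. They also begin with a subspace estimate whose cost is quadratic in $K$. Even et al. (2024) establish a related low-degree barrier for Gaussian clustering.

To our knowledge, Corollary 3 is the first polynomial-time guarantee for agnostic sparse factor analysis of a binary matrix from logarithmically many entries per row.

## 8. Conclusions

For large question banks, an efficient algorithm can obtain the logarithmic calibration cost that sparsity suggests, without knowing the concepts or assuming that the model is correct. Under separability and stability, non-negativity then identifies the true concepts at the cost of one more logarithm.

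Three problems remain open. The first is to reduce the large exponents of $B/\varepsilon$ and the additive term $K^c$. The second is to allow the assignment of learners to depend on the question. The third is to prove Theorem 4 without single-concept questions.

## Appendix A. Proof of Theorem 1

We analyze the dimension reduction, the tensor estimate, and the contraction in turn, and then combine them.

### A.1 Dimension Reduction

We use Grothendieck's factorization theorem (see Tropp, 2009). Every real matrix $A$ can be written as $D_1HD_2$, where $D_1,D_2$ are non-negative diagonal matrices with $\operatorname{tr}D_1^2=\operatorname{tr}D_2^2=1$, and

$$\|H\|_{\rm op}\le2\|A\|_{\infty\to1},\qquad\|A\|_{\infty\to1}=\max_{a,b\in\{\pm1\}^N}a^TAb.$$

If $A$ is symmetric, then $\Gamma^*=\|H\|_{\rm op}(D_1^2+D_2^2)/2$ is diagonal and satisfies

$$-\Gamma^*\preceq A\preceq\Gamma^*,\qquad\operatorname{tr}\Gamma^*\le2\|A\|_{\infty\to1}. \tag{5}$$

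**Lemma 7.** *Let $Q\ge144^2NK^2\delta^{-6}\tau^{-8}$. From two responses per question, one can compute in polynomial time an orthogonal projector $\Pi$ of rank at most $4K/(\delta\tau^2)$. With probability at least $1-\delta$, the family $(x_i-\Pi x_i)_i$ is $(K,2\tau,2\delta)$-small.*

*Proof.* Put $\zeta=\delta\tau^2/(4K)$ and $\zeta_0=\delta^2\tau^2\zeta/36$, so that $\sqrt{N/Q}\le\zeta_0$. With two probes $g_i,g_i'$ per question, let

$$S=\frac1Q\sum_ix_ix_i^T,\qquad\hat S=\frac1{2Q}\sum_i\big(g_ig_i'^T+g_i'g_i^T\big).$$

For sign vectors $a,b$, the quantity $a^T\hat Sb$ is an average of $Q$ independent variables in $[-N,N]$, and its mean is $a^TSb$. Hoeffding's lemma and the maximal inequality over $4^N$ pairs give $\mathbb E\|\hat S-S\|_{\infty\to1}\le2N\zeta_0$. Let $\Gamma^*$ be given by (5) for $A=\hat S-S$.

Find a feasible point, within $N\zeta_0$ of optimal, of the semidefinite program

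$$\text{minimize }\operatorname{tr}\Gamma\quad\text{subject to}\quad\hat S\preceq\tilde S+\Gamma,\quad\tilde S\succeq0,\quad\tilde S_{jj}\le1/N,\quad\Gamma\succeq0\text{ diagonal}.$$

The pair $(S,\Gamma^*)$ is feasible. Hence $\Lambda=\Gamma+\Gamma^*$ satisfies $S\preceq\tilde S+\Lambda$ and $\mathbb E\operatorname{tr}\Lambda\le9N\zeta_0$. Let $\Pi$ project onto the eigenvectors of $\tilde S$ with eigenvalue above $\zeta$. Since $\operatorname{tr}\tilde S\le1$, its rank is at most $1/\zeta$.

Let $X$ have rows $x_i^T/\sqrt Q$. Since $X^TX\preceq\tilde S+\Lambda$, there is a matrix $[O_1\ O_2]$ of operator norm at most one such that

$$X=X_1+X_2,\qquad X_1=O_1\tilde S^{1/2},\qquad X_2=O_2\Lambda^{1/2}.$$

We have $\|X_1(I-\Pi)\|_{\rm op}\le\sqrt\zeta$. The columns of $X$ and $X_1$ have squared norm at most $1/N$, so those of $X_2$ have squared norm at most $4/N$.

Let $\mathcal B=\{j:\Lambda_{jj}>\zeta\}$. The columns of $X_2$ outside $\mathcal B$ form a matrix of operator norm at most $\sqrt\zeta$. Therefore $X(I-\Pi)=A_1+A_2$, where

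$$\|A_1\|_{\rm op}\le2\sqrt\zeta,\qquad\mathbb E\|A_2\|_F^2\le\frac{4\,\mathbb E|\mathcal B|}N\le\frac{36\zeta_0}\zeta=\delta^2\tau^2.$$

For any $K$ vectors in the unit ball, the fraction of rows of $\sqrt QA_1$ whose inner product with one of them exceeds $\tau$ in absolute value is at most $4K\zeta/\tau^2=\delta$. With probability at least $1-\delta$, we have $\|A_2\|_F^2\le\delta\tau^2$. In that case at most $\delta Q$ rows of $\sqrt QA_2$ have norm above $\tau$. ∎

### A.2 Estimating the Moment Tensor

**Lemma 8.** *Suppose that $r_1,\dots,r_Q\in\mathbb R^d$ have probes with $\mathbb Ehh^T\preceq I$, and let $M=Q^{-1}\sum_ir_i^{\otimes t}$. For $\omega\in(0,1)$, put $D=\lceil2t/\omega\rceil$ and $n_0=\lceil(6tDd/\omega)^2\rceil$. From $(t+1)n_0$ independent uniform draws of a question, with at most $2t$ fresh probes per draw, one can construct a tensor $T$ with*

$$\mathbb E\|T-M\|_F^2\le\omega.$$

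*The construction, and each evaluation of $T(y_1,\dots,y_t)$, take time polynomial in $d$, $t$, and $1/\omega$.*

*Proof.* The hypothesis implies $\|r_i\|\le1$. We construct subspaces $U_l\subseteq(\mathbb R^d)^{\otimes l}$ of dimension at most $D$, with projectors $\Pi_l$, starting from $U_0=\mathbb R$.

Given $U_{l-1}$, let $\Pi_l'=\Pi_{l-1}\otimes I$, which has rank at most $Dd$. On its range, define

$$A_l=\frac1Q\sum_i(\Pi_l'r_i^{\otimes l})(\Pi_l'r_i^{\otimes l})^T,\qquad\operatorname{tr}A_l\le1.$$

For a random question, form $b=\Pi_l'(h_1\otimes\dots\otimes h_l)$, and form $b'$ in the same way from $l$ further probes. Then $\mathbb Ebb'^T=A_l$. Given the question, the tensor product has second moment $\preceq I$, so $\mathbb E\|b\|^2\le Dd$. Let $\hat A_l$ be the symmetrized average of $bb'^T$ over $n_0$ draws. The error $\eta_l=\|\hat A_l-A_l\|_F$ satisfies $\mathbb E\eta_l\le Dd/\sqrt{n_0}$.

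Let $U_l$ be spanned by the top $D$ eigenvectors of $\hat A_l$, or by all of them if there are fewer. The $(D+1)$st eigenvalue of $A_l$ is at most $1/D$. By Weyl's inequality, the vectors $a_i=(\Pi_l'-\Pi_l)r_i^{\otimes l}$ therefore satisfy

$$\frac1Q\sum_ia_ia_i^T\preceq(1/D+2\eta_l)I.$$

The inequality $\|A^TA'\|_F\le\|A\|_{\rm op}\|A'\|_F$ now gives

$$\big\|\big((\Pi_l'-\Pi_l)\otimes I^{\otimes(t-l)}\big)M\big\|_F^2=\Big\|\frac1Q\sum_ia_i\otimes r_i^{\otimes(t-l)}\Big\|_F^2\le\frac1D+2\eta_l.$$

For $l=1,\dots,t$, these tensors are orthogonal and sum to $M-\Pi_tM$.

Let $T$ be the average of $\Pi_t(h_1\otimes\dots\otimes h_t)$ over $n_0$ final draws. Given $\Pi_t$, it has mean $\Pi_tM$ and total variance at most $D/n_0$. Hence

$$\mathbb E\|T-M\|_F^2\le\frac tD+\frac{2tDd}{\sqrt{n_0}}+\frac D{n_0}\le\frac\omega2+\frac\omega3+\frac\omega6=\omega.$$

To compute with these objects, store an orthonormal basis of $U_l$, expressed in the product basis of $U_{l-1}\otimes\mathbb R^d$, as the rows of a matrix $G_l$. It has size at most $D\times Dd$. The coordinates of $\Pi_l(y_1\otimes\dots\otimes y_l)$ obey $\psi_l=G_l(\psi_{l-1}\otimes y_l)$, so every step takes polynomial time. ∎

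### A.3 Extracting a Direction

**Lemma 9.** *Let $a\in\mathbb R$ and $s>0$. Let $\xi$ have mean zero and variance at most $s^2$, and let $\gamma\sim\mathcal N(0,1)$ be independent of $\xi$. Then*

$$\mathbb E\log|a+\xi+s\gamma|\ge\log\max(|a|,s)-3.$$

*Proof.* Put $X=a+\xi+s\gamma$ and $b=\max(|a|,s)$. We claim that $\Pr(|X|\le ub)\le2u^{2/3}$ for $0<u\le1$.

The Gaussian density gives the bound $ub/s$. This proves the claim if $b=s$, and the claim is trivial if $u\ge\frac12$. Otherwise, Chebyshev's inequality also gives the bound $8s^2/b^2$. The geometric mean of the two bounds, with weights $\frac23$ and $\frac13$, is $2u^{2/3}$.

It follows that $\mathbb E\max\{\log(b/|X|),0\}\le\int_0^\infty2e^{-2y/3}\,dy=3$. ∎

**Lemma 10.** *Let $r_1,\dots,r_Q$ and $r$ lie in the unit ball. Let $t\ge2$ be even, let $M=Q^{-1}\sum_ir_i^{\otimes t}$, and put*

$$\rho=\Big(\frac1Q\sum_i\langle r,r_i\rangle^t\Big)^{1/t}.$$

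*Suppose that $\rho\ge\sigma>0$, that $n\ge e^{17}\sigma^{-2}$, and that $T$ is a fixed tensor with $\|T-M\|_F\le\sigma^t/2$. Then the direction obtained from (3), using independent probes of $r$, satisfies*

$$\mathbb E\langle\hat v,r\rangle^2\ge e^{-16}\sigma^2.$$

*Proof.* We raise the noise level in the arguments of $T$ one at a time. If $\hat v$ were nearly orthogonal to $r$, each change would increase $\log|T|$ substantially. We show that the total increase is only $O(t)$. For $0\le l\le t$, define

$$H_l=\mathbb E\log|T(y_1',\dots,y_l',y_{l+1},\dots,y_t)|.$$

*Lower bound.* We have $T(r,\dots,r)\ge\rho^t/2$. Replace the arguments $r$ by their noisy versions one at a time. Given the other arguments, $T$ is a linear functional of the argument being replaced. Lemma 9 shows that each replacement lowers the expected logarithm by at most $3$. Thus

$$H_l\ge t\log\rho-\log2-3t\qquad(0\le l\le t). \tag{6}$$

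Since second moments are finite, every $H_l$ is finite. In particular, the vector (3) is almost surely non-zero.

*Upper bound.* Each $y_a'$ has mean $r$ and covariance $\preceq2\sigma^2I$. Independence and two applications of Minkowski's inequality give

$$\|M(y_1',\dots,y_t')\|_{L^2}\le\frac1Q\sum_i\big(\langle r,r_i\rangle^2+2\sigma^2\big)^{t/2}\le(\rho^2+2\sigma^2)^{t/2}\le3^{t/2}\rho^t.$$

Since $\sigma\le\rho\le1$, we also have $\mathbb Ey_a'y_a'^T\preceq3I$. Therefore

$$\|(T-M)(y_1',\dots,y_t')\|_{L^2}\le3^{t/2}\|T-M\|_F\le3^{t/2}\rho^t/2.$$

By Jensen's inequality, $H_t\le t\log\rho+\frac t2\log3+\log\frac32$. Together with (6), this yields

$$H_t-H_0\le3t+\big(\tfrac t2+1\big)\log3\le4.1\,t. \tag{7}$$

*Increments.* Let $\hat v_l$ be the direction obtained when position $l$ is chosen. It is independent of $(y_l,y_l')$. Apply Lemma 9 to the first term below and Jensen's inequality to the second:

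$$\begin{aligned}H_l-H_{l-1}&=\mathbb E\log|\langle\hat v_l,y_l'\rangle|-\mathbb E\log|\langle\hat v_l,y_l\rangle|\\&\ge\log\sigma-3-\tfrac12\mathbb E\log\big(\langle\hat v_l,r\rangle^2+2/n\big).\end{aligned}$$

Average over $l$, use (7), and apply Jensen's inequality again. We obtain

$$\mathbb E\langle\hat v,r\rangle^2+2/n\ge e^{-14.2}\sigma^2.$$

The claim follows because $2/n\le2e^{-17}\sigma^2$. ∎

### A.4 Completing the Proof

We analyze SPARFA-D with parameters $(K,\tau,\delta)$ and rescale at the end. Condition on $\Pi$. If its rank is zero, Lemma 7 already suffices. Otherwise, note that $\|r_i\|\le\frac23$ in every round, and that the residual probes satisfy $\mathbb Ehh^T\preceq\frac59I$. Thus Lemma 8 applies.

*Resources.* The choice of $t$ gives

$$t\le2+\log_2(K/\delta),\qquad\sigma^{-t}\le(K/\delta)^4\tau^{-8}.$$

Hence $d$, $D$, $n_0$, and $nJ$ are bounded by a fixed polynomial in $K/(\tau\delta)$. The probability that Step 2(a) ever draws a question twice within a round is at most $nJ(t+1)^2n_0^2/Q\le\delta$.

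We may therefore analyze the version that continues with fresh probes after a repeated draw, and add $\delta$ to its failure probability. The actual algorithm uses at most

$$2+nJ(tn+2t)=O\big(\tau^{-19}\log(K/\delta)\log(1/\delta)\big)$$

responses per question. The vector (3) is obtained from $d$ evaluations of $T$, so the running time is polynomial.

*Heavy rounds.* Call question $i$ *heavy* in a round if $Q^{-1}\sum_{i'}\langle r_i,r_{i'}\rangle^t\ge\sigma^t$ at its start, and *light* otherwise.

Before the projection, Step 2(c) replaces $r_i$ by $r_i-\langle\hat v,\bar h\rangle\hat v$. The projection cannot increase its norm. Given $\hat v$, the expected new squared norm is thus at most $\|r_i\|^2-\langle\hat v,r_i\rangle^2+1/n$.

By Lemma 8 and Markov's inequality, $\|T-M\|_F\le\sigma^t/2$ with conditional probability at least $\frac12$. Lemma 10 then gives

$$\mathbb E\big[\|r_i^{\rm new}\|^2\mid\text{past}\big]\le\|r_i\|^2-\tfrac12e^{-16}\sigma^2\,\mathbf 1\{i\text{ is heavy}\}+\frac1n. \tag{8}$$

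Fix $i$, and split the rounds into $J$ blocks of length $n$. Let $V_b\in[0,1]$ be the fraction of block $b$ in which $i$ is heavy. Summing (8) over that block and using (2) gives

$$\mathbb E[V_b\mid\text{earlier blocks}]\le\frac{3e^{16}}{\sigma^2n}\le\frac\tau2.$$

Since $e^x\le1+2x$ on $[0,1]$, the conditional expectation of $e^{V_b}$ is at most $e^\tau$. Hence

$$\Pr\Big(\sum_bV_b>2\tau J\Big)\le e^{-\tau J}\le\delta^2.$$

By Markov's inequality, with probability at least $1-\delta$, all but $\delta Q$ questions are heavy in at most a fraction $2\tau$ of the rounds.

*Light rounds.* In any round, let $\mathcal I$ be the set of light questions, and put $M_{\mathcal I}=Q^{-1}\sum_{i\in\mathcal I}r_i^{\otimes t}$. Since $t$ is even,

$$\|M_{\mathcal I}\|_F^2=\frac1{Q^2}\sum_{i,i'\in\mathcal I}\langle r_i,r_{i'}\rangle^t\le\sigma^t.$$

For every $u$ in the unit ball, it follows that

$$\frac1Q\sum_{i\in\mathcal I}\langle r_i,u\rangle^t=\langle M_{\mathcal I},u^{\otimes t}\rangle\le\sigma^{t/2}=\tau^{2t}.$$

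Let $a_i(u)$ be the average over the rounds of $\mathbf 1\{i\text{ is light}\}\,|\langle r_i,u\rangle|$. Convexity gives $Q^{-1}\sum_ia_i(u)^t\le\tau^{2t}$. Thus at most $\tau^tQ\le\delta Q/K$ questions have $a_i(u)>\tau$. This bound is deterministic and holds for all $u$ at once.

*Conclusion.* On the event above, for any $u_1,\dots,u_K$ in the unit ball, all but $2\delta Q$ questions satisfy

$$\max_k|\langle\Pi x_i-\bar x_i,u_k\rangle|\le3(2\tau+\tau)=9\tau.$$

Adding Lemma 7 shows that $P-\hat P$ is $(K,11\tau,4\delta)$-small with probability at least $1-3\delta$. Each $\bar x_i$ lies in the unit ball. Rescaling $\tau$ and $\delta$ proves the theorem. ∎

### A.5 One Response per Cell

Suppose that $Y$ has independent $\mathrm{Ber}(P_{ij})$ entries and that repeated draws of a cell return the same value. Apply Theorem 1 to $Y$. It suffices to show that $Y-P$ is also small, because Theorems 2 and 4 use only the smallness of $P-\hat P$ and the bound $\|\hat p_i\|_N\le1$.

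Assume $N\ge2\tau^{-2}\log(12K/\delta)$, which follows from $N\ge m$. For fixed $\|u\|_N\le1$, Hoeffding's inequality gives

$$\Pr\big(|\langle Y_i-p_i,u\rangle_N|>\tau/2\big)\le2e^{-N\tau^2/2}\le\frac\delta{6K}.$$

By the Chernoff bound, this happens for more than $\delta Q/K$ questions with probability at most $2^{-\delta Q/K}$. Take a union bound over a $\tau/2$-net of the unit ball, and use $\|Y_i-p_i\|_N\le1$. Then $Y-P$ is $(K,\tau,\delta)$-small except with probability at most $(5/\tau)^N2^{-\delta Q/K}\le\delta$. Halving $\tau$ and $\delta$ completes the reduction.

## Appendix B. Proof of Theorem 2 and Corollary 3

*Size of the output.* We always have $\|f_i\|_N\le2$, so every new concept has norm at most one. For $\|u\|_N\le1$, the Lipschitz property of $\Phi$ gives

$$\hat L_i(\hat z_i\pm\theta u)\le\hat L_i(\hat z_i)\mp\theta\langle f_i,u\rangle_N+\theta^2/2.$$

Pruning therefore changes $F_i$ by at most $\theta^2/2-\theta^2$. Growing changes each affected $F_i$ by at most $-2\theta^2+\theta^2/2+\theta^2$. In both cases, $F_i$ falls by at least $\theta^2/2$.

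Initially $F_i=\Psi(0)<1$, and only open questions are changed. Each question thus takes part in at most $2/\theta^2$ moves. It follows that

$$\|\hat w_i\|_0\le2/\theta^2,\qquad\|\hat w_i\|_1\le2/\theta.$$

Each growth move affects at least $\kappa Q$ questions, so there are at most $K'$ concepts. These bounds give the stated sizes and running time.

*The final residuals.* Fix $\|u\|_N\le1$, and let $A$ be the set of questions that are open at termination and have $\langle f_i,u\rangle_N>\alpha$. Since no growth move is possible,

$$\alpha^2|A|^2\le\Big\|\sum_{i\in A}f_i\Big\|_N^2=\sum_{a\in A}\sum_{i\in A}\langle f_i,f_a\rangle_N\le|A|\big(4\kappa Q+4\theta|A|\big).$$

As $4\theta\le\alpha^2/2$, we obtain $|A|\le8\kappa Q/\alpha^2$.

Now take any $Z\in\mathcal S(K,B)$. Apply the last bound to $\pm c_1,\dots,\pm c_K$ and $\pm\mathbf 1$. Apart from at most $16(K+1)\kappa Q/\alpha^2=\delta Q/2$ exceptions, every open question has $\langle f_i,z_i\rangle_N\le B\alpha$. Since no pruning is possible, it also has $\langle f_i,\hat z_i\rangle_N\ge0$. Convexity gives

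$$\hat L_i(\hat z_i)-\hat L_i(z_i)\le\langle f_i,z_i-\hat z_i\rangle_N\le\varepsilon/3. \tag{9}$$

*Transfer to the true loss.* Work on the event of Theorem 1, with $\tau=\varepsilon\theta/6$. Use the returned concepts, the concepts of $Z$, and $\mathbf 1$ as test vectors. By (4), outside another $\delta Q/2$ questions,

$$|L_i(\hat z_i)-\hat L_i(\hat z_i)|\le\frac{2\tau}\theta=\frac\varepsilon3,\qquad|L_i(z_i)-\hat L_i(z_i)|\le B\tau\le\frac\varepsilon3.$$

For an open question, these bounds and (9) give the claim. For any other question, $\hat L_i(\hat z_i)\le F_i\le0$, so $L_i(\hat z_i)\le\varepsilon/3\le L_i(z_i)+\varepsilon$. This proves Theorem 2.

*Average loss.* Every question satisfies $L_i(\hat z_i)\le\Psi(0)+\|\hat z_i\|_N\le3/\theta$. Apply Theorem 2 with accuracy $\varepsilon/2$ and $\delta=\varepsilon\theta/6$, where $\theta$ corresponds to that accuracy. The exceptional questions add at most $\varepsilon/2$ to the average loss. Since $1/\delta$ is polynomial in $B/\varepsilon$, the requirements on $m$ and $Q$ reduce to those of Corollary 3. Its last claim follows from (1). ∎

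## Appendix C. Proof of Theorem 4

All distances between vectors in $\mathbb R^N$ are measured in $\|\cdot\|_N$ in this appendix. Put

$$\omega=\frac\nu B,\qquad G=\frac B{\nu^2},\qquad\eta=\frac{\varepsilon\nu^5}{100B^3},\qquad\eta'=\frac{\nu^2\eta}4.$$

*Estimating the rows.* Apply Theorem 2 with accuracy $(\nu\eta')^2/8$. Its hypotheses hold because $K\le1/\delta$ and $\nu\ge\delta$. By (1), all but $\delta Q$ questions have $\|\Phi(\hat z_i)-p_i\|_N\le\nu\eta'/2$. Call these questions *good*.

Clip $\Phi(\hat z_i)$ to $[\nu,1-\nu]$ and apply $\Phi^{-1}$, which is $(2/\nu)$-Lipschitz there for both links. Let $\hat\mu_i$ be the mean of the result, and let $a_i$ be its centered version. For good questions,

$$|\hat\mu_i-\mu_i|\le\eta',\qquad\|a_i-C^Tw_i\|_N\le\eta'.$$

*Forming candidates.* If $w_i\ne0$, then (A4) and (A6), with $\lambda=0$, give $\nu^2\le\|C^Tw_i\|_N\le B$. Thus $q_i=C^Tw_i/\|C^Tw_i\|_N$ is a non-negative combination of concepts. Its coefficients sum to at most $G$, and each non-zero coefficient is at least $\omega$.

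Discard the $a_i$ of norm less than $\nu^2/2$, and normalize the others to unit vectors $b_i$. A good question is retained exactly when $w_i\ne0$, and then $b_i$ is within $\eta$ of $q_i$.

Call $b_i$ a *candidate* if more than $\delta Q$ retained questions have their vectors within $2\eta$ of it. Every candidate has a good neighbor, so it is within $3\eta$ of some $q_{i'}$. By (A5), each concept $c_k$ has at least $2\delta Q$ good single-concept questions. Their vectors are candidates within $\eta$ of $c_k$. Fix one of them as the *representative* of $c_k$, for the analysis only.

*Removing mixtures.* Let $\mathcal H$ be the set of non-negative combinations of candidates with total weight at most $G$. Delete a candidate $b$ if some candidate $b'$ satisfies

$$\|b-b'\|_N\ge\nu\omega/2,\qquad\operatorname{dist}(b-\omega b',\mathcal H)\le5G\eta. \tag{10}$$

All these tests use the original candidate set, and each is a convex quadratic program. By (A5), (A6), and scaling,

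$$\|C^T\lambda-c_k\|_N\ge\nu\lambda_{k'}\qquad\text{for all }\lambda\ge0\text{ and }k'\ne k. \tag{11}$$

Suppose first that $b$ is within $3\eta$ of a $q_i$ that involves at least two concepts. Let $c_k$ be one of them, and let $b'$ be its representative. By (11), $\|b-b'\|_N\ge\nu\omega-4\eta\ge\nu\omega/2$. Moreover, $q_i-\omega c_k$ is a non-negative combination of concepts with total weight at most $G$. Replacing each concept by its representative shows that

$$\operatorname{dist}(b-\omega b',\mathcal H)\le4\eta+G\eta\le5G\eta.$$

Hence $b$ is deleted.

Suppose instead that $b$ is within $3\eta$ of $c_k$ and that (10) holds. Choose $q_i$ within $3\eta$ of $b'$. Since $\nu\omega/2>6\eta$, we have $q_i\ne c_k$, so $q_i$ has a coefficient of at least $\omega$ on some $k'\ne k$. Every point of $\mathcal H$ is within $3G\eta$ of the cone generated by the concepts. Consequently, $c_k$ is within $6\eta+8G\eta\le14G\eta$ of some $C^T\lambda$ with $\lambda\ge0$ and $\lambda_{k'}\ge\omega^2$. This contradicts (11), because $14G\eta<\nu\omega^2$.

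Thus every survivor is within $3\eta$ of a concept, and every representative survives. Distinct concepts are at least $\nu$ apart, by (11). A maximal $\nu/2$-separated set of survivors therefore consists of exactly $K$ vectors $\hat c_k$, with $\|\hat c_k-c_k\|_N\le3\eta\le\varepsilon$ after relabeling.

*Recovering the weights.* Let $\tilde w_i$ minimize $\|\hat C^T\lambda-a_i\|_N$ over $\lambda\ge0$ with $\|\lambda\|_1\le B$. For a good question, comparison with $w_i$ gives

$$\|C^T(\tilde w_i-w_i)\|_N\le6B\eta+2\eta'\le8B\eta.$$

By (A6), $\|\tilde w_i-w_i\|_\infty\le8B\eta/\nu<\min(\varepsilon,\nu/2)$. Setting the entries below $\nu/2$ to zero gives $\hat w_i$, which has the correct support by (A4). ∎

## Appendix D. Proofs of Theorems 5 and 6

### D.1 Proof of Theorem 5

Suppose that the cells of the gradebook are partitioned into $n$ equal blocks, and that $Z$ equals an independent uniform sign on each block. The responses touch at most $Qm$ blocks. On every other block, $\Phi(Z)$ has conditional variance $\beta^2$. The Bayes risk is therefore at least $\beta^2(1-Qm/n)$. Each part of the theorem has this form.

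1. Split the learners into $q=\log_2K$ equal groups. Let the concepts be all $K$ sign vectors that are constant on groups. Give each question one uniformly random concept, with weight one. Then $n=Qq$.
2. Assign $Q/K$ questions to each concept, with weight one, and let $C$ have independent sign entries. Then $n=NK$.
3. Let the concepts be the indicators of $K$ equal groups. Take independent uniform $W_{ik}\in\{0,2\}$ and $\mu_i=-1$. Then $n=QK$. ∎

### D.2 Proof of Theorem 6

Code the responses as $\pm1$. Given $C$, the likelihood ratio for one question is

$$\ell_C=\frac1K\sum_{k=1}^K\prod_{a=1}^m\big(1+2\beta y_aC_{k,j_a}\big).$$

Let $C'$ be an independent copy of $C$. Put $K_0=K/2$, and let $O$ be the $K_0\times K_0$ matrix with entries $O_{kk'}=\langle u_k,u'_{k'}\rangle_N$. Then

$$\phi:=\mathbb E_0[\ell_C\ell_{C'}]-1=\frac1{K_0^2}\sum_{k,k'}\left(\frac{(1+4\beta^2O_{kk'})^m+(1-4\beta^2O_{kk'})^m}2-1\right).$$

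We have $0\le\phi\le2^m$, and each summand is at most $\cosh(mO_{kk'})-1$. Let $a_0=1/(Km)$. On the event $\|O\|_F\le a_0$,

$$Q\phi\le\frac{4Qm^2}{K^2}\|O\|_F^2\le\frac N{32}\|O\|_F^2. \tag{12}$$

The full likelihood ratio is $\mathbb E_C\sum_{A\subseteq\{1,\dots,Q\}}\prod_{i\in A}(\ell_C^{(i)}-1)$. Under $\mathbb P_0$, terms with different $A$ are orthogonal, and terms with $|A|>D$ are orthogonal to every statistic of degree at most $D$. By the Cauchy–Schwarz inequality, it suffices to bound

$$\Xi=\mathbb E_{C,C'}\sum_{a\le D}\binom Qa\phi^a.$$

The matrix $O$ is an average of $N$ independent centered vectors in $\{\pm1\}^{K_0^2}$, each with identity covariance. Bernstein's inequality and a $\frac12$-net of the unit sphere give

$$\Pr(\|O\|_F\ge a)\le5^{K_0^2}e^{-Na^2/16}\qquad(0\le a\le a_0). \tag{13}$$

By (12) and (13), the event $\|O\|_F\le a_0$ contributes to $\Xi$ at most

$$\mathbb E\big[e^{N\|O\|_F^2/32};\ \|O\|_F\le a_0\big]\le1+\int_1^\infty5^{K_0^2}x^{-2}\,dx=1+5^{K_0^2}.$$

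On the complement, the sum defining $\Xi$ is at most $\sum_{a\le D}\binom Qa2^{ma}=e^{o(N)}$, because $Q=O(N)$ and $D=o(N)$. That complement has probability $e^{-\Omega(N)}$ by (13). Hence $\Xi\le2+5^{K_0^2}$ for all large $N$. ∎
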